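# The True Cost Vector Behaves Like a Posterior Draw: Calibration of Bayesian Inverse Optimization on Smoothed Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inverse optimization reports a credible region for an unknown unit cost vector. Such regions cover well in simulations, but only posterior consistency has been proved, and the likelihood can be too irregular for standard theory. We prove coverage without assuming a limit law or a regular forward problem. We assume a uniform prior, a known noise law, independent draws from the exact posterior, and independent instances whose distribution changes smoothly under rotations. Our conditions hold for linear objectives over arbitrary compact subsets of the unit ball when a bounded cost matrix receives a Gaussian perturbation, and for bounded linear programs with Gaussian-perturbed constraints. Both Gaussian decision error and von Mises–Fisher objective error are allowed. At every parameter value and sample size, the truth and the posterior draws are exchangeable, modulo rotation, up to an explicit error governed by the posterior's accuracy. Finite-sample bounds on coverage and local minimax efficiency follow. For identically distributed instances that identify the parameter, the ellipsoidal regions of Chan, Sandholtz, and Yousefi have asymptotically exact coverage whenever the numbers of observations and draws both grow. Without smoothness of the instance distribution, their coverage can tend to zero although the posterior is consistent.

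**Keywords:** inverse optimization, credible region, frequentist coverage, smoothed analysis, nonregular model

## 1. Introduction

Inverse optimization (IO) recovers the objective of an optimization model from the decisions it produced. The recovered objective is then interpreted or used to make new decisions, and both uses call for a reliable statement of its error.

Chan, Sandholtz, and Yousefi (2026), henceforth CSY, supply such a statement through Bayesian inference. They model the noise in either the decisions or the objective, sample the posterior on the unit sphere, and report an ellipsoidal credible region. They prove consistency and observe near-nominal coverage in experiments. This leaves open whether a 95% region contains a fixed true cost vector about 95% of the time.

The usual justification is the Bernstein–von Mises theorem, which requires a differentiable model. For a linear program with decision error the likelihood is piecewise constant, and the regions reported by CSY shrink visibly faster than $N^{-1/2}$. Other feasible sets mix corners, flat faces and curvature, so deriving a limit law for each geometry cannot give a general answer.

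In this paper, we prove coverage from a condition on the distribution of the instances. Rotating the true parameter is equivalent to rotating the instances. If their distribution is smooth, a small rotation can be imitated by resampling a small fraction of them, and an information bound shows that this barely moves the posterior. A fixed parameter is therefore almost equivalent to a random one, for which Bayesian probabilities are exact.

We make three contributions, all under the model and conditions (B1)–(B3) of Section 3.

1. We show that, after a small random rotation, the true parameter is an exact draw from a measure close to the posterior (Theorem 1). The bound is explicit and holds at every parameter value. It gives finite-sample guarantees for coverage and for efficiency against all estimators (Corollaries 1 and 2).

2. For identically distributed instances and an identifiable model, we prove that the CSY region has asymptotically exact coverage, however fast or slowly the number of draws grows (Theorem 3). If the smoothness condition (B2) is dropped, coverage can tend to zero under the assumptions of the CSY consistency theorem (Proposition 2).

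3. We verify the conditions for Gaussian-perturbed cost matrices and constraint data under both CSY error processes (Proposition 1). With perturbed costs, the feasible set can be any compact subset of the unit ball. Up to scaling, this includes bounded linear, conic, integer and nonconvex programs with a linear objective.

## 2. Literature Review

Most statistical guarantees in IO concern point estimates. Aswani et al. (2018) prove consistency with noisy decisions, Fatemi et al. (2026) obtain tight generalization bounds without noise, and Ahmadi et al. (2026) recover the cone of compatible costs from repeated observations of one instance. Lin et al. (2024) use conformal calibration to build uncertainty sets for downstream decisions. These results do not address the coverage of a posterior region.

Credible sets are exact confidence sets in models that are exactly invariant under a transitive group (Pitman 1939, Stein 1965, Hora and Buehler 1966). This is the closest classical idea, and Theorem 1 extends it to models that are only approximately invariant. When the parameter is drawn from the prior, its exchangeability with posterior draws is elementary (Cook et al. 2006). Here the parameter is fixed.

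Nonregular posteriors are usually studied through a limiting likelihood ratio process (Ibragimov and Has'minskii 1981). Hirano and Porter (2003) and Chernozhukov and Hong (2004) obtain efficiency and valid Bayesian intervals this way for densities with jumps. Kang et al. (2022) derive limit laws and a bootstrap for change-plane regression, which resembles IO with two feasible decisions. Kleijn (2021) obtains confidence sets in great generality by enlarging credible sets, and Yano and Kato (2020) bound coverage errors in approximately linear regression. Theorem 1 requires no limit process, enlargement or Gaussian approximation.

Several tools are borrowed. The perturbation model comes from smoothed analysis (Spielman and Teng 2004). The mixture decomposition is a splitting argument (Nummelin 1978), and bounding prediction error by mutual information follows Haussler and Opper (1997). The testing arguments follow Le Cam (1986) and Ghosal and van der Vaart (2017). The case distinction in Theorem 3 parallels that of Port and Stone (1974) for location families.

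## 3. Likelihood-based Inverse Optimization on Smoothed Instances

### 3.1. Data Model

Let $\Theta$ be the unit sphere in $\mathbb R^h$, $h\ge2$, with uniform distribution $\pi_0$ and angular distance $\angle$. A *cap* is a closed ball for this distance.

The dataset $\mathcal D=\{(u^i,y^i)\}_{i=1}^N$ consists of independent pairs. The covariate $u^i\sim\mu_i$ specifies a forward problem. The observation $y^i$ has a known density $\nu(\cdot\mid u^i,\theta^*)$ with respect to a measure that may depend on $u^i$ but not on the parameter. All spaces are standard Borel and all densities are jointly measurable. The posterior is

$$\Pi(d\theta)\propto\prod_{i=1}^N\nu(y^i\mid u^i,\theta)\,\pi_0(d\theta).\tag{1}$$

It does not involve the $\mu_i$, which may be unknown. Given $\mathcal D$, let $\theta^1,\dots,\theta^T$ be independent draws from $\Pi$.

Write $\mathrm{TV}$ for total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use $H^2/2\le\mathrm{TV}\le H$, the bound of $H^2$ by the Kullback–Leibler divergence, and subadditivity of $H^2$ over products. For a rotation $R\in SO(h)$, $\|R-\mathbf I\|$ is the operator norm and $R\mu$ is the image of a measure $\mu$.

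- **(B1) (Equivariance)** Rotations act on covariates and observations so that $y\sim\nu(\cdot\mid u,\theta)$ implies $Ry\sim\nu(\cdot\mid Ru,R\theta)$.
- **(B2) (Smooth covariates)** For some $L\ge1$ and all $i$ and $R$,
$$e^{-L\|R-\mathbf I\|}\mu_i\le R\mu_i\le e^{L\|R-\mathbf I\|}\mu_i.$$
- **(B3) (Average continuity)** For some $M\ge1$ and all $i,\theta,\theta'$,
$$\Delta_i(\theta,\theta'):=\int\mathrm{TV}\big(\nu(\cdot\mid u,\theta),\nu(\cdot\mid u,\theta')\big)\,\mu_i(du)\le M\|\theta-\theta'\|.$$

Condition (B1) describes a change of coordinates. It implies that rotating the data rotates the posterior. Condition (B2) is the substantive one. Condition (B3) averages over instances, so it allows a discontinuous likelihood. It also makes the law of $\mathcal D$ under any $\theta^*$ a total variation limit of mixtures over small caps, so (1) is almost surely well defined.

### 3.2. Smoothed Forward Problems

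Let $x^\star(u,\theta)$ be the selected optimal solution. We use the two error processes of CSY.

- Under *decision-space error*, $y\sim\mathcal N(x^\star(u,\theta^*),\sigma^2\mathbf I)$ with known $\sigma>0$.
- Under *objective-space error*, $y=x^\star(u,\tilde\theta)$, where $\tilde\theta$ has the von Mises–Fisher density proportional to $\exp(\kappa\,\tilde\theta^\top\theta^*)$ with known $\kappa>0$.

Below, $G$ is an independent standard Gaussian matrix and $\tau>0$ is arbitrary. The perturbed instance is observed.

**Example 1 (Smoothed costs).** Let $(\mathcal X,\bar A)$ have any joint distribution, where $\mathcal X$ is a nonempty compact subset of the unit ball of $\mathbb R^n$ and $\bar A\in\mathbb R^{n\times h}$ satisfies $\|\bar A\|_F\le a$. The forward problem is

$$\min_{x\in\mathcal X}\ (A\theta)^\top x,\qquad A=\bar A+\tau G,$$

with ties broken lexicographically. The scale of $A$ is irrelevant, so we take $u=(A/\|A\|_F,\mathcal X)$.

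**Example 2 (Smoothed constraints).** Let $(\bar B,\bar b)\in\mathbb R^{m\times(h+1)}$, $m>h$, have any distribution with $\|(\bar B,\bar b)\|_F\le a$. The forward problem is

$$\min\{\theta^\top x: Bx\ge b\},\qquad (B,b)=(\bar B,\bar b)+\tau G,$$

conditioned on the feasible set being bounded and full-dimensional. Ties are broken by minimum norm, and $u=(B,b)/\|(B,b)\|_F$.

In both examples the unperturbed data may be deterministic and may differ across $i$.

**Proposition 1.** *Examples 1 and 2 satisfy (B1)–(B3) under either error process, with*

$$L=\max\{1,(a/\tau)(\sqrt d+a/\tau)\},$$

*where $d$ is the number of entries of $G$. Under objective-space error one can take $M=\max\{1,\sqrt\kappa\}$. Under decision-space error one can take $M=\max\{1,2\sqrt n(a+\tau\sqrt n)/(\sigma\tau)\}$ in Example 1 and $M=2^{m+4}L$ in Example 2.*

*Moreover, $\Delta_i(\theta,\theta')>0$ for all $\theta\ne\theta'$, provided in Example 1 that $\mathcal X$ has at least two points with positive probability.*

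The proof is in Section EC.1.

### 3.3. Credible Regions

The CSY construction is as follows. Let $\hat\theta$ be the normalized mean of the draws. Send the draws to the tangent space at $\hat\theta$ by the logarithmic map $\log_{\hat\theta}$, and let $\bar\eta$ and $\Sigma$ be the mean and covariance of their images. For any ridge $\lambda>0$, which may depend on $N$, put

$$s(\theta)=(\log_{\hat\theta}\theta-\bar\eta)^\top(\Sigma+\lambda\mathbf I)^{-1}(\log_{\hat\theta}\theta-\bar\eta).$$

For $\alpha\in(0,1)$, the region is $C_{1-\alpha}=\{\theta:s(\theta)\le q\}$, where $q$ is the $\lceil(1-\alpha)T\rceil$-th smallest value of $s$ among the draws. Rotating the draws rotates the region, and the level sets of $s$ are $\pi_0$-null.

These regions, and their versions with strict inequality, belong to one family definable in the o-minimal structure $\mathbb R_{\rm an}$. The family therefore has finite VC dimension (van den Dries 1998, Chapter 5). For a class of VC dimension $V$, the expected largest error of the empirical measure of $T$ independent points is at most a universal constant times $\sqrt{V/T}$ (Vershynin 2018, Section 8.3).

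The closed region contains at least a fraction $1-\alpha$ of the draws, and the strict region contains at most that fraction. Hence, if the draws come from any $Q\ll\pi_0$,

$$\mathbb E\,|Q(C_{1-\alpha})-(1-\alpha)|\le c_h/\sqrt T,\tag{2}$$

where $c_h$ depends only on $h$.

## 4. The True Parameter as a Posterior Draw

Throughout, let

$$J=4h\log(3N^2M)+16.$$

### 4.1. Stability of the Posterior

The first result shows that a small random fraction of the data has little effect on the posterior. This remains true when the covariates in that fraction are chosen with knowledge of the parameter.

**Lemma 1 (Stability).** *Assume (B3). Let $\theta$ have any prior $\pi$. Independently, let $S$ contain each index $i\le N$ independently with probability $p<1$. Given $(\theta,S)$, generate independent pairs with $y^i\sim\nu(\cdot\mid u^i,\theta)$, where*

$$u^i\sim\mu_i\quad(i\notin S),\qquad u^i\sim\rho_{i,\theta}\quad(i\in S),\qquad\rho_{i,\theta}\le K\mu_i .$$

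*Let $Q$ and $Q_+$ be given by formula (1) with prior $\pi$, applied to the pairs outside $S$ and to all pairs, respectively. Then $\theta$ has conditional law $Q$ given $Q$, and*

$$\mathbb E\,\mathrm{TV}(Q_+^{\otimes T},Q^{\otimes T})\le\sqrt{TKJ\,\frac{p}{1-p}}.$$

**Proof.** The covariates outside $S$ do not depend on $\theta$. Thus $Q$ is the conditional law of $\theta$ given $S$ and those pairs, which proves the first claim. Both normalizing constants are almost surely positive and finite, because the joint law is absolutely continuous with respect to the one with $\rho_{i,\theta}=\mu_i$.

*Step 1: Reduction to two draws.* We have $Q_+\propto\Lambda Q$, where

$$\Lambda(\theta')=\prod_{i\in S}\frac{\nu(y^i\mid u^i,\theta')}{\nu(y^i\mid u^i,\theta)}.$$

Let $b=\int\sqrt{dQ\,dQ_+}$. Then $1-b^2$ is the squared distance in $L^2(Q)$ from the constant $1$ to the line spanned by $\sqrt\Lambda$. Hence $1-b^2\le\int(1-\sqrt\Lambda)^2\,dQ$.

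Let $P_{i,\theta}$ be the law of a pair with covariate law $\mu_i$ and parameter $\theta$. Integrate first over the observations in $S$, using subadditivity of $H^2$. Then integrate over their covariates, using $\rho_{i,\theta}\le K\mu_i$. This gives

$$\mathbb E(1-b^2)\le K\,\mathbb E\sum_{i\in S}H^2(P_{i,\theta},P_{i,\theta'}),$$

where $\theta'$ is a further draw from $Q$. Since $\mathrm{TV}(Q_+^{\otimes T},Q^{\otimes T})^2\le1-b^{2T}\le T(1-b^2)$, it suffices to prove

$$\mathbb E\sum_{i\in S}H^2(P_{i,\theta},P_{i,\theta'})\le\frac p{1-p}J.\tag{3}$$

The left side does not involve the pairs in $S$. We may therefore generate all pairs as $Z_i\sim P_{i,\theta}$, independently of $S$.

*Step 2: Discretization.* Put $r=1/(N^2M)$. Round $\theta$ to the nearest point $\bar\theta$ of a Euclidean $r$-net of $\Theta$ with at most $(3/r)^h$ points. By (B3), we can generate conditionally independent pairs $\bar Z_i\sim P_{i,\bar\theta}$ with $\mathbb P(\bar Z\ne Z)\le NMr$.

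Fix $S$ and $i\in S$. Let $g_i(z)$ be the conditional law of $\bar Z_i$ given $\bar Z_{S^c}=z$, defined arbitrarily where necessary. Given $Z_{S^c}$, the parameters $\theta$ and $\theta'$ are independent and identically distributed. For such vectors in a Hilbert space, $\mathbb E\|X-X'\|^2\le2\,\mathbb E\|X-v\|^2$ for every fixed $v$. Applying this to square roots of densities gives

$$\begin{aligned}
\mathbb E H^2(P_{i,\theta},P_{i,\theta'})
&\le2\,\mathbb E H^2\big(P_{i,\theta},g_i(Z_{S^c})\big)\\
&\le4\,\mathbb E H^2\big(P_{i,\bar\theta},g_i(Z_{S^c})\big)+8Mr\\
&\le4\,\mathbb E H^2\big(P_{i,\bar\theta},g_i(\bar Z_{S^c})\big)+8NMr+8Mr\\
&\le4\,I(\bar\theta;\bar Z_i\mid\bar Z_{S^c})+16/N .
\end{aligned}$$

Here $I$ is mutual information. The second line uses $H^2(P_{i,\theta},P_{i,\bar\theta})\le2Mr$, and the third uses $H^2\le2$.

*Step 3: The information bound.* Let $F_i=I(\bar\theta;\bar Z_i\mid\bar Z_{S^c\setminus\{i\}})$, viewed as a function of $S$. It does not depend on whether $i\in S$, so

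$$\mathbb E\sum_{i\in S}F_i=\frac p{1-p}\,\mathbb E\sum_{i\notin S}F_i .$$

The $\bar Z_j$ are independent given $\bar\theta$. Conditioning only on the indices $j<i$ in $S^c$ can therefore only increase $F_i$. By the chain rule,

$$\sum_{i\notin S}F_i\le I(\bar\theta;\bar Z_{S^c})\le h\log(3/r).$$

Since $\mathbb E|S|=pN$, inequality (3) follows. ∎

### 4.2. The Coupling Theorem

For a fixed true parameter $\theta^*$, define

$$W_T=\mathbb E_{\theta^*}\max_{k\le T}\angle(\theta^k,\theta^*),\qquad
\varepsilon_T=3\,(hLJ\,T\,W_T)^{1/3},\qquad
\delta=\frac{\varepsilon_T^2}{9LJT}.$$

**Theorem 1 (Coupling).** *Assume (B1)–(B3), and fix any $\theta^*$, $N$ and $T$ with $\varepsilon_T<1$. On one probability space, there exist a dataset $\mathcal D$ with true parameter $\theta^*$, a rotation $R$ independent of $\mathcal D$ with $\|R-\mathbf I\|\le\delta$, and a random probability measure $Q\ll\pi_0$, such that:*

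1. *given $Q$, the vector $R\theta^*$ has law $Q$;*
2. *$\mathbb E\,\mathrm{TV}\big((R\Pi)^{\otimes T},Q^{\otimes T}\big)\le\varepsilon_T$.*

*In particular, $(R\theta^*,R\theta^1,\dots,R\theta^T)$ is within total variation distance $\varepsilon_T$ of a sequence $(\vartheta^0,\dots,\vartheta^T)$ of conditionally independent draws from $Q$.*

**Proof.** Draw $\theta$ uniformly from the cap $\mathcal B$ of radius $\delta$ about $\theta^*$. Let $R$ be the rotation in the plane of $\theta^*$ and $\theta$ that carries $\theta^*$ to $\theta$. Then $\|R-\mathbf I\|\le\delta$.

Put $p=1-e^{-L\delta}$. By (B2), there are probability measures $\rho_{i,\theta}$ with

$$R\mu_i=(1-p)\mu_i+p\,\rho_{i,\theta},\qquad\rho_{i,\theta}\le(1+e^{L\delta})\mu_i .$$

Generate a dataset $\mathcal D'$ and measures $Q,Q_+$ as in Lemma 1, using these $\rho_{i,\theta}$ and the uniform prior on $\mathcal B$. The lemma gives the first claim.

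Given $\theta$, the covariates of $\mathcal D'$ are independent with laws $R\mu_i$. By (B1), $\mathcal D:=R^{-1}\mathcal D'$ has the law of the data under $\theta^*$, whatever the value of $\theta$. It is therefore independent of $R$. Furthermore, $R\Pi$ is the posterior (1) for $\mathcal D'$, and $Q_+$ is $R\Pi$ conditioned on $\mathcal B$.

With $K=1+e^{L\delta}$ we have $Kp/(1-p)=e^{2L\delta}-1\le4L\delta$, because $L\delta\le1/2$. Lemma 1 gives

$$\mathbb E\,\mathrm{TV}(Q_+^{\otimes T},Q^{\otimes T})\le2\sqrt{TLJ\delta}=2\varepsilon_T/3 .$$

It remains to remove the conditioning on $\mathcal B$. The distance between $(R\Pi)^{\otimes T}$ and $Q_+^{\otimes T}$ is $1-(R\Pi)(\mathcal B)^T$. Its expectation is the probability that some $R\theta^k$ lies outside $\mathcal B$. This event requires $\angle(\theta,\theta^*)>\delta-w$, where $w=\max_k\angle(\theta^k,\theta^*)$ is independent of $\theta$.

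By concavity of the sine, shrinking the radius of a cap by a factor $\gamma\le1$ retains at least a fraction $\gamma^{h-1}$ of its volume. Hence, for fixed $w$,

$$\mathbb P\big(\angle(\theta,\theta^*)>\delta-w\big)\le hw/\delta.\tag{4}$$

The expected distance is thus at most $hW_T/\delta=\varepsilon_T/3$, which proves the second claim. The last statement follows by conditioning on $(\mathcal D,R,Q)$ and replacing the draws from $R\Pi$ by draws from $Q$. ∎

**Remark 1 (Role of resampling).** A direct comparison of the rotated and unrotated data laws costs an amount of order $L\delta\sqrt N$. This is useless when the posterior has width $N^{-1/2}$, since $\delta$ must exceed that width. Lemma 1 compares posteriors instead, at a cost of order $\sqrt{TLJ\delta}$. One bound can therefore serve both regular and nonregular problems.

## 5. Uncertainty Quantification

### 5.1. Finite-Sample Coverage

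Alongside $C_{1-\alpha}$, consider a *split region*. It computes $s$ from $T-T'\ge1$ draws. Its threshold is the $\lceil(1-\alpha)(T'+1)\rceil$-th smallest value of $s$ among the remaining $T'\ge1/\alpha$ draws.

**Corollary 1 (Coverage).** *Assume (B1)–(B3). For every $\theta^*$, $N$ and $T$,*

$$\big|\mathbb P_{\theta^*}(\theta^*\in C_{1-\alpha})-(1-\alpha)\big|\le\varepsilon_T+c_h/\sqrt T .$$

*For the split region, the error is at most $\varepsilon_T+1/(T'+1)$.*

**Proof.** We may assume $\varepsilon_T<1$. The coverage event is unchanged when the truth and the draws are rotated together. By Theorem 1, at a cost of $\varepsilon_T$ we may replace them by $\vartheta^0,\dots,\vartheta^T$. The coverage of $C_{1-\alpha}$ then equals $\mathbb E\,Q(C_{1-\alpha})$, and (2) applies. For the split region, the rank of $s(\vartheta^0)$ among itself and the $T'$ calibration values is uniform. ∎

### 5.2. Efficiency

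Correct coverage does not by itself show that the data are used well. The next result compares the posterior with every estimator, including loss-based estimators and those tailored to a small neighborhood of $\theta^*$.

For $r>0$, let $\hat\theta_r$ be the center of a cap of radius $r$ containing as many draws as possible. Break ties equivariantly, for example by applying a fixed rule after a uniformly random rotation and rotating back.

**Corollary 2 (Local minimax efficiency).** *Assume (B1)–(B3). For every $\theta^*$, every $r>0$ and every possibly randomized estimator $\check\theta$,*

$$\mathbb P_{\theta^*}\big(\angle(\hat\theta_r,\theta^*)>r\big)\le\sup_{\angle(\theta,\theta^*)\le\delta}\mathbb P_\theta\big(\angle(\check\theta,\theta)>r\big)+2\varepsilon_T+c\sqrt{h/T},$$

*where $c$ is universal.*

**Proof.** Assume $\varepsilon_T<1$, and let $\Gamma(Q)$ be the largest $Q$-mass of a cap of radius $r$. Caps have VC dimension at most $h+1$. Theorem 1 and the VC bound give

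$$\mathbb P_{\theta^*}\big(\angle(\hat\theta_r,\theta^*)\le r\big)\ge\mathbb E\,\Gamma(Q)-\varepsilon_T-c\sqrt{h/T}.$$

Now apply Lemma 1 with the same prior and the same $p$, but with $\rho_{i,\theta}=\mu_i$. The law of $Q$ is unchanged, and $Q_+$ becomes the true conditional law of $\theta$ given all the data. Therefore

$$\inf_{\theta\in\mathcal B}\mathbb P_\theta\big(\angle(\check\theta,\theta)\le r\big)\le\mathbb E\,\Gamma(Q_+)\le\mathbb E\,\Gamma(Q)+\varepsilon_T .$$

Combining the two inequalities proves the claim. ∎

## 6. Identifiability and Asymptotic Coverage

In this section the model is fixed and $\mu_i=\mu$ for all $i$. Write $P_\theta$ for the law of one pair, so that $\Delta(\theta,\theta')=\mathrm{TV}(P_\theta,P_{\theta'})$. The model is *identifiable* if $\Delta(\theta,\theta')>0$ whenever $\theta\ne\theta'$.

We use a standard testing inequality. For a cap $\mathcal B$, a set $\mathcal A$ and a test $\phi(\mathcal D)\in[0,1]$,

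$$\frac1{\pi_0(\mathcal B)}\int_{\mathcal B}\mathbb E_\theta\Pi(\mathcal A)\,d\pi_0\le\sup_{\mathcal B}\mathbb E_\theta\phi+\frac{\pi_0(\mathcal A)}{\pi_0(\mathcal B)}\sup_{\mathcal A}\mathbb E_\theta(1-\phi).\tag{5}$$

Indeed, $\Pi(\mathcal A)\le\phi+(1-\phi)\Pi(\mathcal A)$, and $\int_\Theta\mathbb E_\theta[(1-\phi)\Pi(\mathcal A)]\,d\pi_0=\int_{\mathcal A}\mathbb E_\theta(1-\phi)\,d\pi_0$.

### 6.1. Posterior Contraction

Under (B2), identifiability already forces a polynomial rate.

**Theorem 2 (Contraction).** *Assume (B1)–(B3), identically distributed covariates and identifiability. Uniformly in $\theta^*$ and $T\le N$,*

$$W_T=O\big(\sqrt{\log N/N}\big),\qquad\varepsilon_T=O\big(T^{1/3}N^{-1/6}\sqrt{\log N}\big).$$

**Proof.** By (B3) and compactness, $\Delta\ge c_0>0$ on pairs at angle at least $\pi/2$. Suppose $t=\angle(\theta,\theta')\in(0,\pi/2)$. Let $R$ be the planar rotation carrying $\theta$ to $\theta'$, and put $k=\lceil\pi/(2t)\rceil$. Then $kt\in[\pi/2,\pi)$, and (B1) and (B2) give

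$$c_0\le\Delta(\theta,R^k\theta)\le\sum_{j<k}\Delta(R^j\theta,R^j\theta')\le ke^{2L}\Delta(\theta,\theta').$$

With $c_1=c_0e^{-2L}/\pi$, it follows that for all pairs

$$\Delta(\theta,\theta')\ge c_1\angle(\theta,\theta').\tag{6}$$

Let $\mathcal A=\{\theta:\angle(\theta,\theta^*)>w\}$ with $0<w<\pi$. Cover $\mathcal A$ by at most $(3/r)^h$ Euclidean balls of radius $r=c_1w/(4M)$ with centers in $\mathcal A$. By (6) and (B3), each ball has an event $E_j$ with $P_\theta(E_j)-P_{\theta^*}(E_j)\ge3c_1w/4$ throughout the ball.

Let $\phi$ reject when the empirical frequency of some $E_j$ is at least $P_{\theta^*}(E_j)+3c_1w/8$. Hoeffding's inequality gives

$$\mathbb E_{\theta^*}\phi\le(3/r)^he^{-Nc_1^2w^2/4},\qquad\sup_{\mathcal A}\mathbb E_\theta(1-\phi)\le e^{-Nc_1^2w^2/4}.$$

Let $\mathcal B$ be the cap of radius $1/(MN^3)$ about $\theta^*$. On this cap, the law of $\mathcal D$ is within $N^{-2}$ of its law under $\theta^*$. By (5),

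$$\mathbb E_{\theta^*}\Pi(\mathcal A)\le2N^{-2}+\big[(3/r)^h+1/\pi_0(\mathcal B)\big]e^{-Nc_1^2w^2/4}.$$

For $w$ a large enough multiple of $\sqrt{\log N/N}$, this is at most $3N^{-2}$. Hence $W_T\le w+3\pi T/N^2$. Since $J=O(\log N)$, the bound on $\varepsilon_T$ follows. ∎

With $T=\lceil N^{1/5}\rceil$, the coverage error of $C_{1-\alpha}$ and the additive error in Corollary 2 are both $O(N^{-1/10}\sqrt{\log N})$, uniformly in $\theta^*$. We do not claim that this exponent is sharp.

### 6.2. Any Number of Draws

The preceding bounds weaken when $T$ is very large. For the limiting coverage of the CSY region, no upper bound on $T$ is needed.

**Theorem 3 (Asymptotically exact coverage).** *Assume (B1)–(B3), identically distributed covariates and identifiability. For every $\theta^*$ and every sequence $T=T_N\to\infty$,*

$$\mathbb P_{\theta^*}(\theta^*\in C_{1-\alpha})\to1-\alpha .$$

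*In particular, this holds under either error process for identically distributed instances from Example 2, and from Example 1 unless $\mathcal X$ is almost surely a single point.*

**Proof.** We distinguish two cases according to whether

$$\sup_{\theta\ne\theta'}H(P_\theta,P_{\theta'})/\angle(\theta,\theta')$$

is finite.

*Case 1: The supremum is finite.* The map $\theta\mapsto\sqrt{dP_\theta}$ is Lipschitz into a separable Hilbert space. By Rademacher's theorem it is differentiable at some point. The measures $RP_\theta$ and $P_{R\theta}$ differ by a density that does not depend on $\theta$ and lies in $[e^{-2L},e^{2L}]$. Differentiability therefore transfers to $\theta^*$.

The derivative vanishes where the density at $\theta^*$ vanishes, because square roots are nonnegative. Thus the model is differentiable in quadratic mean. Its Fisher information $\mathcal I$ is nonsingular by (6). The proof of Theorem 2 supplies uniformly consistent tests against the complement of every neighborhood of $\theta^*$.

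Let $v$ be $\sqrt N$ times the normal coordinates at $\theta^*$. Under the conditions just checked, the posterior of $v$ is within $o_P(1)$ in total variation of $\mathcal N(V_N,\mathcal I^{-1})$, where $V_N\Rightarrow\mathcal N(0,\mathcal I^{-1})$. Its polynomial moments outside balls of diverging radius are also $o_P(1)$ (van der Vaart 1998, Theorem 10.1 and the proof of Theorem 10.8).

Since $T\to\infty$, the rescaled draws have mean $V_N+o_P(1)$ and covariance $\mathcal I^{-1}+o_P(1)$. Also $\angle(\hat\theta,\theta^*)=O_P(N^{-1/2})$. After identifying tangent spaces by parallel transport, $\sqrt N\log_{\hat\theta}$ is a translation of $v$ up to $o_P(1)$ on bounded sets. The moment bound controls the remaining draws.

Pass to a subsequence along which $N\lambda$ converges in $[0,\infty]$. The quadratic form defining $s$, suitably normalized, converges to a fixed positive definite form $s_0$. The threshold converges to the $(1-\alpha)$-quantile $q_0$ of $s_0$ under $\mathcal N(0,\mathcal I^{-1})$. Coverage is the event $s_0(V_N)\le q_0+o_P(1)$, whose probability tends to $1-\alpha$.

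*Case 2: The supremum is infinite.* Let $\theta=R\theta^*$ for a planar rotation through an angle $t\le1/L$. By (B2), $H(R\mu,\mu)\le Lt$. With (B1), this gives

$$\mathrm{TV}\big(\text{law of }R\mathcal D\text{ under }\theta^*,\ \text{law of }\mathcal D\text{ under }\theta\big)\le Lt\sqrt N.\tag{7}$$

We first show that $\sqrt N\angle(\theta^1,\theta^*)\to0$ in probability, using tests based on degraded data.

Let $\bar\mu=\int R\mu\,dR$, where $dR$ is Haar probability measure. Keep each pair with probability $e^{-2L}(d\bar\mu/d\mu)(u)$, and otherwise replace it by a null symbol. Rotate each kept pair independently by a rotation with density proportional to $\exp(-\|R-\mathbf I\|_F^2/\gamma)$.

This density is invariant under conjugation, so the degraded model is exactly rotation equivariant. Its Hellinger distance is thus a function $\omega_\gamma$ of the angle alone. The function $\omega_\gamma$ is subadditive by the triangle inequality, and it is Lipschitz because the rotation density is smooth and positive. Consequently

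$$\beta_\gamma:=\lim_{t\downarrow0}\omega_\gamma(t)/t=\sup_{t>0}\omega_\gamma(t)/t<\infty .$$

By (B2) and (B3), every pair satisfies

$$\liminf_{\gamma\downarrow0}\omega_\gamma(\angle(\theta,\theta'))\ge e^{-2L}H(P_\theta,P_{\theta'}).$$

Hence $\beta_\gamma\to\infty$ as $\gamma\downarrow0$.

Fix $\zeta>0$ and a small $\gamma$. Choose $t_0$ with $\omega_\gamma(t)\ge\beta_\gamma t/2$ for $t\le t_0$. Let $r=\zeta/\sqrt N$, let $\mathcal B$ be the cap of radius $r$ about $\theta^*$, and consider the shells

$$\mathcal A_j=\{\theta:2^{j+3}r<\angle(\theta,\theta^*)\le2^{j+4}r\},\qquad j\ge0,\quad2^{j+4}r\le t_0 .$$

Each shell is covered by caps of radius $2^jr$ with centers in the shell, and their number is bounded in terms of $h$. In the degraded model, each center is at Hellinger distance at least $4\beta_\gamma2^jr$ from $\theta^*$. Its cap and $\mathcal B$ lie in Hellinger balls of radius $\beta_\gamma2^jr$ about their centers. These balls are convex.

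Two dominated convex sets of laws at Hellinger distance $H_0$ admit a test with both errors uniformly at most $e^{-NH_0^2/2}$ (Le Cam 1986, Chapter 16; Ghosal and van der Vaart 2017, Appendix D). Take the maximum of these tests over the caps covering $\mathcal A_j$ and apply (5). Averaged over $\theta\in\mathcal B$, the expected posterior mass of all the shells is at most

$$c'_h\sum_{j\ge0}2^{jh}\exp(-2\cdot4^j\beta_\gamma^2\zeta^2),$$

where $c'_h$ depends only on $h$. The mass beyond distance $t_0/2$ tends to zero by Theorem 2. Letting $N\to\infty$ and then $\gamma\downarrow0$ shows that the average of $\mathbb P_\theta(\angle(\theta^1,\theta)>9r)$ over $\mathcal B$ tends to zero. By (7),

$$\limsup_N\mathbb P_{\theta^*}\big(\sqrt N\angle(\theta^1,\theta^*)>9\zeta\big)\le L\zeta .$$

As $\zeta$ is arbitrary, the claimed convergence follows.

We can now choose $\delta_N=o(N^{-1/2})$ with $\angle(\theta^1,\theta^*)/\delta_N\to0$ in probability. Draw $\theta$ uniformly from the cap $\mathcal B_N$ of radius $\delta_N$ about $\theta^*$, and generate data under $\theta$. By (7), probabilities of rotation-invariant events agree with those under $\theta^*$ up to $o(1)$, uniformly on the cap.

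In particular, (4) gives $\Pi(\mathcal B_N)\to1$ in probability. Given the data and the draws, $\theta$ has law $\Pi(\cdot\mid\mathcal B_N)$. Therefore

$$\mathbb P_{\theta^*}(\theta^*\in C_{1-\alpha})=\mathbb E\,\Pi(C_{1-\alpha}\mid\mathcal B_N)+o(1)=\mathbb E\,\Pi(C_{1-\alpha})+o(1),$$

which tends to $1-\alpha$ by (2). ∎

### 6.3. Consistency Does Not Imply Coverage

The CSY consistency theorem has four assumptions: covariate variation, distinguishable observation laws, regularity at $\theta^*$ and prior support. They do not suffice for coverage.

**Proposition 2.** *There is a family of planar linear programs with decision-space error that satisfies (B1), (B3) and all four CSY assumptions at some $\theta^*$, but for which $\mathbb P_{\theta^*}(\theta^*\in C_{1-\alpha})\to0$ as $N,T\to\infty$.*

**Proof.** Write $\theta=(\cos t,\sin t)$ and let $\theta^*$ correspond to $t=0$. Minimize $\theta^\top x$ over the square $[-1,1]^2$ rotated by the angle $u$, breaking ties by minimum norm. The optimal vertex changes exactly when $t$ crosses $u+(\pi/2)\mathbb Z$.

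For each $k\ge2$, spread probability $2^{-k}$ uniformly over each of the intervals

$$[-1/k,\,-1/(k+1)],\qquad[1/(k+1)^2,\,1/k^2].$$

The density of $u$ is bounded, which gives (B3). Rotating the square and the observation gives (B1). The angles $u$ accumulate at zero from both sides, so every $t\ne0$ gives a different optimum with positive probability. The optimum is almost surely locally constant at $t=0$, and the Gaussian divergences are bounded. Thus the CSY assumptions hold.

Let $k_+=\lceil\log_2(N\log N)\rceil$ and $k_-=\lfloor\log_2(N/\log^2N)\rfloor$. With probability tending to one, no covariate has index above $k_+$, and each interval of index $k_-$ contains at least $(\log N)^2/2$ covariates. Condition on such covariates, and let $\Lambda(t)$ be the likelihood ratio to $t=0$. There are three ranges.

- On $\big(-1/(k_++1),\,1/(k_++1)^2\big)$, we have $\Lambda=1$.
- The rest of $[-1/k_-,1/k_-^2]$ has length $o(1/k_+)$. Since $\mathbb E\Lambda(t)=1$, the integral of $\Lambda$ over it is $o_P(1/k_+)$.
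- Elsewhere, $\Lambda$ is constant on each of $O(N)$ arcs, and $\mathbb E\sqrt{\Lambda(t)}\le e^{-c\log^2N}$ for some $c>0$. Its integral there is $o_P(1/N)$.

The posterior of $k_+t$ therefore converges to the uniform distribution on $[-1,0]$, both in total variation and in first moment. In the plane, $C_{1-\alpha}$ is an arc centered at the mean angle of the draws. After rescaling, it converges to $[-1+\alpha/2,-\alpha/2]$, which excludes zero. ∎

## 7. Conclusions

Under (B1)–(B3), a fixed true cost vector behaves like one more posterior draw, up to an error that vanishes when the posterior contracts quickly enough. For smoothed, identically distributed instances that identify the parameter, the CSY credible regions are asymptotically exact confidence regions. With smoothed costs, this needs no assumption on the shape of the compact feasible set.

The results concern independent draws from the exact posterior with a known noise law. They do not cover Markov chain error, estimation of $\sigma$ or $\kappa$, or the plug-in approximation that CSY use when a decision does not determine the perturbed cost vector. Their experiments also keep some constraint coefficients fixed, so those particular designs fall outside Examples 1 and 2.

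## References

Ahmadi F, Ganjkhanloo F, Ghobadi K (2026) Pooled inverse optimization: Learning the unique optimal decision from repeated observations. arXiv:2603.17033.

Aswani A, Shen ZJ, Siddiq A (2018) Inverse optimization with noisy data. *Oper. Res.* 66(3).

Chan TCY, Sandholtz N, Yousefi N (2026) Uncertainty quantification in data-driven inverse optimization via Bayesian inference. arXiv:2605.25288.

Chernozhukov V, Hong H (2004) Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72(5).

Cook SR, Gelman A, Rubin DB (2006) Validation of software for Bayesian models using posterior quantiles. *J. Comput. Graph. Statist.* 15(3).

Fatemi P, Maskan H, Sra S, Mohajerin Esfahani P (2026) Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.

Ghosal S, van der Vaart A (2017) *Fundamentals of Nonparametric Bayesian Inference* (Cambridge University Press).

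Haussler D, Opper M (1997) Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25(6).

Hirano K, Porter JR (2003) Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* 71(5).

Hora RB, Buehler RJ (1966) Fiducial theory and invariant estimation. *Ann. Math. Statist.* 37(3).

Ibragimov IA, Has'minskii RZ (1981) *Statistical Estimation: Asymptotic Theory* (Springer).

Kang C, Cho H, Song R, Banerjee M, Laber EB, Kosorok MR (2022) Inference for change-plane regression. arXiv:2206.06140.

Kleijn BJK (2021) Frequentist validity of Bayesian limits. *Ann. Statist.* 49(1).

Le Cam L (1986) *Asymptotic Methods in Statistical Decision Theory* (Springer).

Lin B, Delage E, Chan TCY (2024) Conformal inverse optimization. *Adv. Neural Inform. Processing Systems* 37.

Nummelin E (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

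Pitman EJG (1939) The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.

Port SC, Stone CJ (1974) Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* 2(2).

Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3).

Stein C (1965) Approximation of improper prior measures by prior probability measures. *Bernoulli, Bayes, Laplace Anniversary Volume* (Springer).

van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Yano K, Kato K (2020) On frequentist coverage errors of Bayesian credible sets in moderately high dimensions. *Bernoulli* 26(1).

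# Electronic Companion

## EC.1. Proof of Proposition 1

### EC.1.1. Equivariance and Smoothness

In Example 1, let $R$ send $A$ to $AR^\top$ and fix $\mathcal X$ and $y$. In Example 2, let it send $(B,b,y)$ to $(BR^\top,b,Ry)$. The tie-breaking rules and both error processes respect these actions, which proves (B1).

For (B2), condition on the unperturbed data and regard its matrix as a vector $\bar z\in\mathbb R^d$. The direction $z$ of $\bar z+\tau G$ has density on the unit sphere proportional to $\exp\psi(\langle z,\bar z\rangle/\tau)$, where

$$\psi(t)=\log\int_0^\infty r^{d-1}e^{-r^2/2+rt}\,dr .$$

Under the probability density proportional to this integrand, $\psi'(t)=\mathbb Er$. Integration by parts gives $\mathbb Er^2=d+t\,\mathbb Er$, so $0<\psi'(t)\le\sqrt d+|t|$.

The action of $R$ is an isometry of the sphere that moves each point by at most $\|R-\mathbf I\|$. It therefore changes the log density by at most $L\|R-\mathbf I\|$. This bound is preserved by mixing over the unperturbed data and by conditioning on a rotation-invariant event. The conditioning event in Example 2 is invariant and has positive probability because $m>h$.

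### EC.1.2. Average Continuity

*Objective-space error.* The Kullback–Leibler divergence between the two von Mises–Fisher laws is at most $\kappa\|\theta-\theta'\|^2/2$. Pinsker's inequality and data processing give (B3).

*Decision-space error in Example 1.* Let $\xi(c)$ be the selected minimizer of $c^\top x$ over $\mathcal X$. The function $F(c)=\min_{x\in\mathcal X}c^\top x$ is concave and 1-Lipschitz, and $\nabla F=\xi$ almost everywhere. We claim that for $c\sim\mathcal N(\bar c,s^2\mathbf I)$ and fixed $v$,

$$\mathbb E\|\xi(c+v)-\xi(c-v)\|\le2\sqrt n\,\|v\|/s.\tag{EC.1}$$

Suppose first that $F$ is smooth. Concavity gives $\|\nabla^2F\|\le-\operatorname{tr}\nabla^2F$. Gaussian integration by parts gives

$$\mathbb E[-\operatorname{tr}\nabla^2F(c+tv)]=-s^{-2}\,\mathbb E[(c-\bar c)^\top\nabla F(c+tv)]\le\sqrt n/s .$$

Integrating over $t\in[-1,1]$ proves (EC.1) for $\nabla F$. The general case follows by mollification and dominated convergence.

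Put $\theta_\pm=(\theta\pm\theta')/2$. These vectors are orthogonal, so $A\theta_+$ and $A\theta_-$ are independent Gaussians given $(\mathcal X,\bar A)$. If $\|\theta-\theta'\|\le1$, then $\|\theta_+\|\ge1/2$. Also $\mathbb E\|A\theta_-\|\le(a+\tau\sqrt n)\|\theta_-\|$. Applying (EC.1) conditionally on $A\theta_-$ yields

$$\mathbb E\|\xi(A\theta)-\xi(A\theta')\|\le2\sqrt n\,(a+\tau\sqrt n)\|\theta-\theta'\|/\tau .$$

The total variation distance between the observation laws is at most the distance between their means divided by $\sigma$. This proves (B3). The case $\|\theta-\theta'\|>1$ is trivial.

*Decision-space error in Example 2.* The polytope has at most $2^m$ faces, and the costs with a given optimal face form a convex cone. Along a great-circle arc shorter than $\pi$, the selected solution therefore changes at no more than $2^{m+1}$ points.

Let $t=\angle(\theta,\theta')\le1$, and let $R_s$ be the rotation by $s$ in their plane, with $R_t\theta=\theta'$. By (B1) and (B2),

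$$\Delta_i(\theta,\theta')\le e^{Ls}\,\mu_i\{u:x^\star(u,R_s\theta)\ne x^\star(u,R_{s+t}\theta)\}.$$

Averaging over $s\in[0,1/L]$ gives

$$\Delta_i(\theta,\theta')\le eL\,2^{m+1}t\le2^{m+4}L\|\theta-\theta'\|.$$

The case $t>1$ is trivial.

### EC.1.3. Identifiability

Set $\tilde\theta=\theta$ under decision-space error. For both processes, the conditional mean of $y$ is then $\mathbb E\,x^\star(u,\tilde\theta)$. Fix $\theta\ne\theta'$.

In Example 1, condition on a set $\mathcal X$ with at least two points. Choose $v$ such that $v^\top x$ is not constant on $\mathcal X$, and put $e=\theta-\theta'$. As $A\to ve^\top$, the quantity $v^\top\xi(A\tilde\theta)$ tends to $\min_{\mathcal X}v^\top x$ if $e^\top\tilde\theta>0$, and to $\max_{\mathcal X}v^\top x$ if $e^\top\tilde\theta<0$.

Since $e^\top\theta>0>e^\top\theta'$, the first event has probability above $1/2$ under $\theta$ and below $1/2$ under $\theta'$. The means of $y$ thus differ for all $A$ near $ve^\top$. This neighborhood has positive Gaussian probability, so $\Delta_i(\theta,\theta')>0$.

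In Example 2, suppose $\Delta_i(\theta,\theta')=0$. By (B2) and Fubini's theorem, there is a $u$ such that the means of $y$ under $\theta$ and $\theta'$ agree at $Ru$ for almost every $R$. Let $F_u(c)$ be the optimal value for cost $c$. Averaging over rotations gives

$$\int F_u(R^{-1}c)\,dR=-\gamma_u\|c\|,$$

where $\gamma_u>0$ is half the mean width of the polytope. Differentiating in $c$ yields $\int x^\star(Ru,\tilde\theta)\,dR=-\gamma_u\tilde\theta$. The mean of $\tilde\theta$ is a fixed positive multiple of the parameter. Hence $\theta=\theta'$, a contradiction. ∎
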